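# How Many Signs Cannot Be Inferred in One-bit Compressive Sensing?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive one-bit compressive sensing saves calls to the Oracle by filling in signs that earlier measurements already determine. We ask how much this can save, and give an answer for Gaussian measurements and *every* signal set, with no logarithmic gap. First, when no mistake is allowed, the number of signs that must be solicited is determined, signal by signal, by a fixed point of the local Gaussian width. Among $m$ signs, its worst case is $\Theta(D\log(1+m/D))$, where $D=(s\log(en/s))^{3/2}$ for *exactly* $s$-sparse vectors in $\mathbb R^n$. For *approximately* sparse vectors $D=n^{3/2}$, the same as for vectors with no structure. Second, when a wrong sign costs as much as $N$ calls, we characterize the minimax cost for every $N\ge2$. In both sparse models it grows as $\sqrt{\log N}$ until it reaches the cost of certainty.

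## 1. Introduction

One-bit compressive sensing recovers a unit vector $x_*\in\mathbb R^n$ from the signs of its inner products with random vectors. Zhang, Yi & Jin (2014) observed that many of these signs need not be measured. Their adaptive algorithm keeps an estimate $x_k$ with error bound $\delta_k$, and fills in the sign for a Gaussian vector $u$ whenever
$$|x_k^\top u|>\delta_k\|u\|_2. \tag{1}$$
Since $\|u\|_2\approx\sqrt n$, the test saves little until the error is below $n^{-1/2}$, and a factor $\sqrt n$ enters the adaptive bounds for both exactly and approximately sparse vectors.

The test (1) uses only a ball around the estimate. A better test could use the signal model and all earlier signs, and could accept a small risk of being wrong. We study how many signs the *best* test has to solicit. The contributions are as follows.

- For every signal set and every signal in it, we determine the expected number of signs that cannot be inferred with certainty. No convexity or regularity is assumed.
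- For every signal set and every penalty on mistakes, we characterize the minimax cost of deciding a sign by the widths of finite subsets.
- We evaluate both formulas for the two sparse models. For certain inference, exact sparsity replaces $n$ by $s\log(en/s)$, while approximate sparsity gives no gain in the worst case. If a small failure probability is accepted, $\tilde O(s^{1/3}m^{2/3})$ calls give all $m$ signs of an approximately sparse vector.

## 2. Related Work

Soliciting exactly the undetermined labels is the CAL rule of Cohn et al. (1994). Its rate is usually bounded through the disagreement coefficient $\theta$ and the VC dimension $d$. The probability of a call after $m$ examples is $\tilde O(\theta d/m)$, while the general lower bound is only of order $\theta/m$ (Hanneke, 2012; 2014). Wiener et al. (2015) characterize the number of calls, up to logarithmic factors, by the smallest subsample that induces the same version space. The size of that subsample is a random quantity that must still be evaluated for each class.

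The closest sharp result concerns the whole sphere. There, the signs not determined by the others correspond to the facets of the cell containing $x_*$. Kabluchko (2021) shows that the limiting Poisson zero cell has asymptotically $\sqrt{2\pi/3}\,n^{3/2}$ facets on average, and Bodini (2026) uses such cells to analyze active ranking. For structured sets, the literature has concentrated on the *diameter* of the cell. Oymak & Recht (2015) give upper bounds through local widths, and Chen et al. (2026) give nearly optimal lower bounds for approximately sparse vectors. Our question depends on the *width* of the cell, which its diameter does not determine.

The penalized problem is classification with a reject option (Chow, 1970). Tolerating a few wrongly inferred labels is known to help in active learning (Balcan et al., 2007; Zhang & Chaudhuri, 2014). If only recovery of an exactly sparse vector is wanted, $s\,\mathrm{polylog}(n,1/\epsilon)$ labels suffice at a fixed noise level (Zhang, Shen & Awasthi, 2020). Our lower bounds concern inferring the signs, and do not limit recovery by other means.

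*Table 1.* Order of $m$ times the worst-case cost of the next sign. Each entry is capped at $m$, and $H$ is given in Corollary 2.

| Signal set | No mistakes | A mistake costs $N$ calls |
|---|---|---|
| Whole sphere | $n^{3/2}$ (Kabluchko, 2021, for $m\to\infty$) | $n\sqrt{\min\{n,\log N\}}$ |
| Exactly sparse | $(s\log(en/s))^{3/2}$ | $H\sqrt{\min\{H,\log N\}}$ |
| Approximately sparse | $n^{3/2}$ | $H\sqrt{\min\{H,\log N\}}$ |

## 3. The Cost of Inferring Signs

### 3.1. Preliminaries

Let $K$ be a known closed subset of the unit sphere $\mathbb S^{n-1}$, and let $x_*\in K$. The vectors $u_1,u_2,\ldots$ are independent standard Gaussians, and $y_i=\mathrm{sign}(x_*^\top u_i)$. For an integer $2\le s\le n$, the exactly and approximately sparse models are
$$K_0=\{z\in\mathbb S^{n-1}:\|z\|_0\le s\},\qquad K_1=\{z\in\mathbb S^{n-1}:\|z\|_1\le\sqrt s\}.$$

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B(x,r)$ for a closed ball, and $a_\pm=\max\{\pm a,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ means equality up to such constants. We fix two sufficiently large absolute constants, first $A$ and then $B$.

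For a standard Gaussian vector $g$, the width of a set $S$ is $w(S)=\mathrm E\sup_{z\in S}g^\top z$. We say that $g$ *splits* $S$ if $\mathrm{sign}(z^\top g)$ is not constant on $S$, and denote the probability of this event by $\mathrm{dis}(S)$.

**Lemma 1.** *For every nonempty $S\subseteq\mathbb S^{n-1}$, we have $\mathrm{dis}(S)\asymp\min\{1,w(S)\}$.*

### 3.2. Inference without Mistakes

Let $V_m$ be the set of points of $K$ that agree with $y_1,\ldots,y_m$. The next sign can be inferred with certainty if and only if $u_{m+1}$ does not split $V_m$. Define
$$\Delta_m(x_*)=\mathrm E\,\mathrm{dis}(V_m),\qquad Q_m(x_*)=\sum_{j=0}^{m-1}\Delta_j(x_*).$$
Thus $Q_m$ is the expected number of calls made on the first $m$ vectors by the best sequential rule that never errs.

Let $W(r)=w(K\cap\mathbb B(x_*,r))$. For real $m\ge0$, set
$$\Gamma_m(x_*)=\min\Big\{1,\ \sup\{W(r):r\ge0,\ W(r)^2\ge mr^3\}\Big\}. \tag{2}$$

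**Theorem 1.** *For every $K$, every $x_*\in K$ and every integer $m\ge1$,*
$$c\,\Gamma_{Bm}(x_*)\le\Delta_m(x_*)\le C\,\Gamma_{m/B}(x_*)+\frac Cm .$$
*Furthermore,*
$$1+Q_m(x_*)\asymp1+\int_0^m\Gamma_t(x_*)\,dt .$$

**Remark.** Suppose the largest radius $r$ in (2) is positive and $W(r)\le1$. Then $W(r)^2=mr^3$, so $m\Gamma_m=(W(r)/r)^3$. By Lemma 1, $W(r)/r$ is comparable to $\mathrm{dis}(K\cap\mathbb B(x_*,r))/r$, the disagreement coefficient at scale $r$. For every class of homogeneous Gaussian halfspaces, the rate of CAL is therefore governed by the *cube* of this coefficient, and the VC dimension is not needed.

**Corollary 1.** *Let $D=(s\log(en/s))^{3/2}$ if $K=K_0$, and $D=n^{3/2}$ if $K=K_1$. For all $m\ge1$,*
$$\sup_{x_*\in K}\Delta_m(x_*)\asymp\min\Big\{1,\frac Dm\Big\},\qquad \sup_{x_*\in K}Q_m(x_*)\asymp D\log\Big(1+\frac mD\Big).$$
*Both orders are attained at $x_*=e_1$.*

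**Remark.** Seeing all the vectors in advance does not remove $D$. By exchangeability, the expected number of signs not determined by the other $m-1$ is $m\Delta_{m-1}$. A procedure that never errs must solicit each of them, whatever order or batches it uses.

### 3.3. Inference with a Penalty for Mistakes

A *rule* sees $(u_i,y_i)_{i\le m}$ and $u_{m+1}$, and then either solicits or guesses $y_{m+1}$. It may be randomized. For an integer $N\ge2$, the minimax cost is
$$R_m(N)=\inf_{\text{rules}}\ \sup_{x_*\in K}\big[\Pr(\text{solicit})+N\Pr(\text{wrong guess})\big].$$

The answer involves the widths of subsets of limited size,
$$w_M(r)=\sup\{w(S):S\subseteq K,\ |S|\le M,\ \mathrm{diam}\,S\le r\}.$$
For fixed $N$, call $r\ge0$ *admissible for $m$* if
$$w_M(r)^2\ge mr^3\quad\text{with}\quad M=Ne^{Amr}.$$
Define
$$\Lambda_m(N)=\min\Big\{1,\ \sup\{w_N(r):r\text{ is admissible for }m\}\Big\}.$$

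**Theorem 2.** *For every $K$ and all integers $m\ge1$ and $N\ge2$,*
$$c\,\Lambda_{Bm}(N)\le R_m(N)\le C\,\Lambda_{m/B}(N)+\frac Cm .$$

The two factors of $M$ reflect two obstacles. The signs may leave exponentially many separated candidates, so that $x_*$ cannot be located. They may also leave a wide set of at most $N$ candidates, none of which can be ignored at penalty $N$. The upper bound says that there is no other obstacle.

**Corollary 2.** *For $K=K_0$ and for $K=K_1$,*
$$R_m(N)\asymp\min\Big\{1,\ \frac Hm\sqrt{\min\{H,\log N\}}\Big\},$$
*where, respectively,*
$$H=s\log\frac{en}s\qquad\text{and}\qquad H=\min\Big\{n,\ \Big[sm^2\log\Big(e+\frac{n^3}{sm^2}\Big)\Big]^{1/3}\Big\}.$$

**Remark.** Let $0<\delta\le1/2$, take $N=\lceil m/\delta\rceil$, and run the minimax rules sequentially on the recorded signs. Until its first mistake, this run coincides with one that is given the true past signs. Since $R_j(N)\le1$, all $m$ signs are correct with probability at least $1-\delta$. Charging $m\le N$ calls to the first mistake bounds the expected number of calls by $1+\sum_{j=1}^{m-1}R_j(N)$. For $K_1$ this is
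$$O\big((s\log n)^{1/3}m^{2/3}\sqrt{\log(m/\delta)}\big),$$
whereas certainty requires $\Omega(m)$ calls for all $m\le n^{3/2}$.

**Remark.** Assumption A1 of Zhang, Yi & Jin (2014) says that a noisy measurement can be generated from the true sign. A rule with noisy inputs can then be simulated by one of ours, so the lower bounds persist. If signs are flipped with probability $p<1/2$ and calls can be repeated independently, a majority of $O(\log(m/\delta)/(1-2p)^2)$ calls per solicited sign gives the upper bounds, with an additional failure probability $\delta$. We do not claim that this factor is optimal.

## 4. Analysis

We use three standard facts (see Boucheron et al., 2013).

- **(F1)** A finite set $S$ in a ball of radius $\rho$ has $w(S)\le\rho\sqrt{2\log|S|}$. Hence, if every point of $S$ is within $\epsilon$ of $S'$, then $w(S)\le w(S')+\epsilon\sqrt{2\log|S|}$.
- **(F2)** (Sudakov) An $\epsilon$-separated set has $w(S)\ge c\epsilon\sqrt{\log|S|}$. Two points at distance $\epsilon$ have width $\epsilon/\sqrt{2\pi}$.
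- **(F3)** An $L$-Lipschitz function $f$ satisfies $\mathrm Ee^{\lambda(f(g)-\mathrm Ef(g))}\le e^{\lambda^2L^2/2}$ for all $\lambda$. In particular, $\mathrm{Var}f(g)\le L^2$.

Given a unit vector $x$, write each unit vector as $z=\alpha_zx+v_z$ with $v_z\perp x$. Then $\alpha_z=1-\|z-x\|^2/2$ and $\|v_z\|\le\|z-x\|$. For a standard Gaussian $u$,
$$\mathrm{sign}(x^\top u)\,u^\top z=\alpha_zt+\xi^\top v_z. \tag{3}$$
Here $t=|x^\top u|$ has density at most 1, and $\xi$ is a standard Gaussian on $x^\perp$ independent of $x^\top u$. If $S\subseteq\mathbb S^{n-1}\cap\mathbb B(x,\rho)$ and $T=\{v_z:z\in S\}$, Jensen's inequality and the formula for $\alpha_z$ give
$$w(T)\le w(S)\le w(T)+\rho^2/2. \tag{4}$$

A radius is *dyadic* if it belongs to $\{2,1,1/2,\ldots\}$. We will use
$$\sum_{r\text{ dyadic}}\sqrt{mr^3}\,e^{-cmr}=\frac1m\sum_{r\text{ dyadic}}(mr)^{3/2}e^{-cmr}\le\frac Cm. \tag{5}$$

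### 4.1. Proof of Theorem 1

We need two lemmas, in both of which the signs are generated by a fixed unit vector $x$. The first says that a wide set survives the measurements.

**Lemma 2.** *There is an absolute constant $c_1>0$ with the following property. Suppose $x\in S\subseteq\mathbb S^{n-1}\cap\mathbb B(x,r)$ and $mr^3\le c_1w(S)^2$. Then the set $V$ of points of $S$ that agree with $y_1,\ldots,y_m$ satisfies*
$$\mathrm E\,\mathrm{dis}(V)\ge c\min\{1,w(S)\}.$$

The second says that a narrow set away from $x$ is rejected, as measured by
$$F(z)=\sum_{i=1}^m(y_iu_i^\top z)_-^2 .$$

**Lemma 3.** *There are absolute constants $c_2,c_3>0$ with the following property. Let $0<r\le2$, and let $P$ be a fixed set of unit vectors whose distances to $x$ lie in $[r/4,2r]$. If $w(P)^2\le c_2mr^3$, then with probability at least $1-2e^{-cmr}$,*
$$F(z)\ge c_3mr^3\quad\text{for all }z\in P.$$

For $B\ge1/c_1$, Lemma 2 with $S=K\cap\mathbb B(x_*,r)$ gives $\Delta_m\ge c\Gamma_{Bm}$ for all $m\ge0$.

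For the upper bound, let $\bar r$ be the largest radius with $W(\bar r)^2\ge(m/B)\bar r^3$. It exists because $W$ is bounded and nondecreasing. Let $\rho=\sup_{z\in V_m}\|z-x_*\|$. If $\rho\le\bar r$, then $\min\{1,w(V_m)\}\le\Gamma_{m/B}$.

Otherwise $\rho\in(r/2,r]$ for a dyadic $r>\bar r$, and $w(V_m)^2\le W(r)^2<mr^3/B$. In this case $F$ vanishes at some point of the shell
$$P_r=\{z\in K:r/2<\|z-x_*\|\le r\}.$$
For $B\ge1/c_2$, Lemma 3 bounds the probability of this by $2e^{-cmr}$. By Lemma 1,
$$\Delta_m\le C\Gamma_{m/B}+C\sum_{r\text{ dyadic}:\,P_r\ne\emptyset}\sqrt{mr^3}\,e^{-cmr}. \tag{6}$$
Together with (5), this proves the first part.

Now let $I=\int_0^m\Gamma_t\,dt$. Since $\Gamma_t$ is nonincreasing,
$$\sum_{j=0}^{m-1}\Gamma_{Bj}\ge I/B,\qquad\sum_{j=1}^{m}\Gamma_{j/B}\le BI.$$
It remains to sum the last term of (6). Each nonempty shell contributes
$$\sum_{j\le m}\sqrt{jr^3}\,e^{-cjr}\le C\min\{1,(mr)^{3/2}\}.$$
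The total is at most $C(1+\nu)$, where $\nu$ counts the nonempty shells with $r\ge1/m$. For each of them $W(r)\ge r/6$ by (F2), so $\Gamma_t\ge r/6$ on $(1/(72r),1/(36r)]$. These intervals are disjoint and lie in $[0,m]$. Hence $\nu\le432I$, which completes the proof.

### 4.2. Proof of Theorem 2

**Upper bound.** The rules form a convex weak-$*$ compact set of bounded functions of the data, and the cost at each signal is affine and weak-$*$ continuous. By the minimax theorem (Sion, 1958), the infimum defining $R_m(N)$ is attained and equals the supremum of the Bayes costs over finitely supported priors.

Fix such a prior and draw the signal $z_0$ from it. We use query by committee (Seung et al., 1992) with the committee size equal to the penalty. Draw $z_1,\ldots,z_N$ independently from the posterior. Solicit if $u_{m+1}$ splits $Z=\{z_1,\ldots,z_N\}$, and otherwise guess the common sign.

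Let $E_j$ be the event that the sign of $z_j$ on $u_{m+1}$ differs from those of all the other $N$ vectors among $z_0,\ldots,z_N$. These events are disjoint because $N\ge2$, and equally likely by exchangeability. The event $E_0$ is a wrong guess, and each of $E_1,\ldots,E_N$ forces a call. So the Bayes cost is at most
$$2\,\mathrm E\,\mathrm{dis}(Z)\le C\,\mathrm E\min\{1,w(Z)\}.$$

Put $\mu=m/B$, and let $\bar r$ be the largest radius admissible for $\mu$, which exists by monotonicity as before. Let $\rho=\max_j\|z_j-z_0\|$. If $\rho=0$, then $w(Z)=0$. Otherwise $\rho\in(r/2,r]$ for a dyadic $r$, and $w(Z)\le w_N(4r)$. When $4r\le\bar r$, this gives $\min\{1,w(Z)\}\le\Lambda_\mu(N)$. When $4r>\bar r$, we have
$$w_N(4r)\le w_M(4r)<8\sqrt{\mu r^3},\qquad M=Ne^{4A\mu r}. \tag{7}$$
By (5), it suffices to show for each dyadic $r>\bar r/4$ that
$$\Pr(r/2<\rho\le r)\le3e^{-cmr}. \tag{8}$$

We use a net in the manner of Birgé (1983). Set $\epsilon=C_0\sqrt{\mu r^3/\log M}$. By (F2), the absolute constant $C_0$ can be chosen so that any $\lfloor M\rfloor$ points that are $\epsilon$-separated have width at least $8\sqrt{\mu r^3}$. Since $\epsilon\le C_0r/(2\sqrt A)$, taking $A$ large ensures
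$$\epsilon\le r/4,\qquad32\epsilon^3\le c_3r^3. \tag{9}$$
Fix a maximal $\epsilon$-separated subset of $K$, and let $p(z)$ be a nearest point to $z$ in it.

Let $P$ consist of the net points whose distance to $z_0$ lies in $[r/4,2r]$. On the event in (8), some $p(z_j)$ belongs to $P$. Since $\mathrm{diam}\,P\le4r$, (7) and the choice of $C_0$ give $|P|<\lfloor M\rfloor$. Then (7) gives $w(P)^2\le64\mu r^3\le c_2mr^3$ for large $B$. By Lemma 3, applied conditionally on $z_0$, we have $F\ge c_3mr^3$ on $P$ except with probability $2e^{-cmr}$.

We next show that every $F(p(z_j))$ is likely to be smaller than this. The joint law of $z_j$ and the data is that of $z_0$ and the data, so it suffices to treat $j=0$. Apply (3) with $x=z_0$ and $z=p(z_0)$. As $\alpha_z\ge1/2$ and $\|v_z\|\le\epsilon$, there is a standard normal $\zeta$ independent of $t$ such that
$$(y_iu_i^\top z)_-\le\epsilon|\zeta|\,\mathbf 1\{t\le2\epsilon|\zeta|\}.$$
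Therefore
$$\mathrm E\exp\frac{(y_iu_i^\top z)_-^2}{4\epsilon^2}\le1+2\epsilon\,\mathrm E\big[|\zeta|e^{\zeta^2/4}\big]\le e^{4\epsilon}.$$
Markov's inequality and (9) give
$$\Pr\big(F(p(z_j))\ge c_3mr^3\big)\le\exp\Big(4m\epsilon-\frac{c_3mr^3}{4\epsilon^2}\Big)\le\exp\Big(-\frac{c_3B\log M}{8C_0^2}\Big)\le\frac1M$$
for large $B$. A union bound over the committee costs $N/M=e^{-4Amr/B}$, and (8) follows.

**Lower bound.** Put $\mu=Bm$, let $r>0$ be admissible for $\mu$, and let $M=Ne^{A\mu r}$. We must show $R_m(N)\ge c\min\{1,w_N(r)\}$. Choose $S\subseteq K$ with $|S|\le M$, $\mathrm{diam}\,S\le r$ and
$$w(S)\ge\tfrac12w_M(r)\ge\tfrac12\max\big\{w_N(r),\sqrt{\mu r^3}\big\}. \tag{10}$$
In the rest of this proof, $c$ and $C$ do not depend on $B$.

*Case 1: $\mu r\le\log N$.* Select $\min\{N,|S|\}$ points of $S$ one at a time, each as far as possible from those already selected. Call this set $S'$, and let $\epsilon$ be the largest distance from a point of $S$ to $S'$. Then $S'$ is $\epsilon$-separated, and either $\epsilon=0$ or $|S'|=N$. Since $\log M\le(A+1)\log N$, (F1) and (F2) give $w(S)\le Cw(S')$.

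By (10), $w(S')^2\ge cBmr^3$. For large $B$, Lemma 2 applies to $S'$ and any $x\in S'$. The consistent subset $V\subseteq S'$ thus has $\mathrm E\,\mathrm{dis}(V)\ge c\min\{1,w_N(r)\}$.

Run a rule on every signal in $S'$ with the same vectors and the same internal randomness. All signals in $V$ produce the same input. If $V$ is split, the rule either solicits or is wrong for one of them. Hence
$$\mathrm E\,\mathrm{dis}(V)\le\Pr\nolimits_x(\text{solicit})+\sum_{z\in S'}\Pr\nolimits_z(\text{wrong guess}).$$
As $|S'|\le N$, the right side is at most twice the worst-case cost of the rule.

*Case 2: $\mu r>\log N$.* Now $\log M\le(A+1)\mu r$. Let $S'$ be a maximal $\beta r$-separated subset of $S$, where $\beta=1/(4\sqrt{2(A+1)})$. By (10) and (F1),
$$\tfrac12\sqrt{\mu r^3}\le r\sqrt{2\log|S'|}+\tfrac14\sqrt{\mu r^3},$$
so $\log|S'|\ge\mu r/32$.

Draw the signal uniformly from $S'$. The posterior is uniform on the consistent subset $V$. Writing $\mathrm{Ent}$ for Shannon entropy,
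$$\mathrm E\log\frac{|S'|}{|V|}=\mathrm{Ent}(y_1,\ldots,y_m\mid u_1,\ldots,u_m)\le m\,\mathrm{Ent}(y_1\mid u_1)\le Cmr. \tag{11}$$
The last step is immediate for $r>1$. For $r\le1$, fix $x\in S'$ and use (3). Given $x^\top u_1$, the sign $y_1$ differs from $\mathrm{sign}(x^\top u_1)$ with probability at most $e^{-t^2/(8r^2)}$. A Bernoulli variable of mean $q$ has entropy at most $2\sqrt q$, so
$$\mathrm{Ent}(y_1\mid u_1)\le\mathrm{Ent}(y_1\mid x^\top u_1)\le2\,\mathrm Ee^{-t^2/(16r^2)}\le Cr.$$

For large $B$, (11) is at most $\frac14\log|S'|$. By Markov's inequality, with probability at least $1/2$,
$$\log|V|\ge\tfrac12\log|S'|\ge\tfrac1{64}\log N.$$
Condition on such data. Given $u_{m+1}$, let $q$ be the fraction of $V$ with the minority sign. Every action has posterior cost at least $\min\{1,Nq\}$. By a union bound, this is at least the probability that $u_{m+1}$ splits a uniformly random subset of $V$ of size $\min\{N,|V|\}$.

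By (F2) and (F1), each such subset has width at least $cr\sqrt{\log N}\ge cw_N(r)$. Averaging over $u_{m+1}$ and applying Lemma 1 completes the proof.

### 4.3. Proof of Corollaries 1 and 2

For $K_0$, let $k(r)=s$. For $K_1$, let $k(r)=\min\{n,4s/r^2\}$ when $r\le2$, and $k(r)=s$ when $r>2$. The function $h(r)=k(r)\log(en/k(r))$ is continuous and nonincreasing. We claim that for $M\ge2$,
$$W(r)\le Cr\sqrt{h(r)},\qquad w_M(r)\le Cr\sqrt{\min\{h(r),\log M\}}. \tag{12}$$
We also claim that both bounds are attained up to constants when $r\le2$, the first at $x_*=e_1$.

If $z,x\in K$ and $\|z-x\|\le r$, then $\|z-x\|_1\le r\sqrt{2k(r)}$. For $1\le k\le n$, the set $\{v:\|v\|\le1,\|v\|_1\le\sqrt k\}$ has width at most $C\sqrt{k\log(en/k)}$ (Plan & Vershynin, 2013). With (F1), this gives (12).

For the reverse bounds, put $\ell=\lfloor k(r)/2\rfloor$. The standard Varshamov–Gilbert packing gives at least $\max\{2,e^{ch(r)}\}$ unit vectors $v\perp e_1$ that are $\ell$-sparse and $1/2$-separated. The points
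$$z=\sqrt{1-r^2/64}\;e_1+(r/8)v$$
belong to $K$. Indeed, $\ell+1\le s$ for $K_0$, and $\|z\|_1\le1+\sqrt{2s}/8\le\sqrt s$ for $K_1$. They are $r/16$-separated and lie in $\mathbb B(e_1,r/2)$. Applying (F2) to this set and its subsets proves the claim.

For real $m>0$, let $r_m$ solve $h(r_m)=mr_m$, and put $H_m=mr_m$. Let $\mu\in[m/B,Bm]$. By (12) and the monotonicity of $h$, every radius admissible for $\mu$ is at most $Cr_m$. By the reverse bound, $\min\{2,cr_m\}$ is admissible when $A$ is large. The same statements hold for the radii in (2), the second at $x_*=e_1$. Thus
$$\Lambda_\mu(N)\asymp\min\Big\{1,\frac{H_m}m\sqrt{\min\{H_m,\log N\}}\Big\},\qquad
\sup_{x_*}\Gamma_\mu(x_*)\asymp\Gamma_\mu(e_1)\asymp\min\Big\{1,\frac{H_m^{3/2}}m\Big\}. \tag{13}$$
Since $H_m\ge1$, these absorb the terms $C/m$ in the theorems.

For $K_0$ we have $H_m=H$. For $K_1$ there are three ranges.

- If $4sm^2\ge n^3$, then $H_m=n\asymp H$.
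- If $4sm^2<n^3$ and $r_m\le2$, write $k=k(r_m)$ and $L=\log(en/k)$. Then $H_m^3=4sm^2L$ and $(n/k)^3/L^2=n^3/(4sm^2)$. Hence $L\asymp\log(e+n^3/(sm^2))$. As $H_m\le n$, we get $H_m\asymp H$.
- If $r_m>2$, all quantities in (13) are of order 1. Also $H/m\ge c$, because $H/m$ decreases in $m$ and is of order 1 when $r_m=2$.

So $H$ may replace $H_m$ in (13), and Corollary 2 follows. For $K_1$,
$$\frac{H^{3/2}}m=\min\Big\{\frac{n^{3/2}}m,\ \sqrt{s\log\big(e+n^3/(sm^2)\big)}\Big\},$$
and the second entry exceeds 1. In both models the last expression in (13) is therefore of order $\min\{1,D/m\}$. Corollary 1 follows from Theorem 1 by integration, using $Q_m\ge\Delta_0=1$.

### 4.4. Proof of Lemma 1

Fix $x\in S$ and use (3). Let $\rho=\sup_{z\in S}\|z-x\|$ and $X=\sup_{z\in S}(-\xi^\top v_z)\ge0$. By (4), $w(S)-\rho\le\mathrm EX\le w(S)$.

If $\rho>1$, the upper bound holds because $w(S)\ge c$. If $\rho\le1$, then every $\alpha_z\ge1/2$, and a split implies $t\le2X$. Hence $\mathrm{dis}(S)\le2w(S)$.

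Two unit vectors are split with probability equal to their angle divided by $\pi$, so $\mathrm{dis}(S)\ge\rho/\pi$. This gives the lower bound when $w(S)\le4\rho$. Otherwise $\mathrm EX\ge3w(S)/4>3\rho$ and $\mathrm{Var}X\le\rho^2$, so $\Pr(X\ge\mathrm EX/2)\ge1/2$ by Chebyshev's inequality. The event $t<X$ implies a split, and $t$ is independent of $X$. Thus $\mathrm{dis}(S)\ge c\min\{1,w(S)\}$.

### 4.5. Proof of Lemma 2

We add one halfspace at a time, as Talagrand (1999) does for the discrete cube, and track the squared width. The following lemma bounds the loss in one step. Its proof uses the Gaussian rotation of Maurey and Pisier (Pisier, 1986).

**Lemma 4.** *Let $T\subseteq\mathbb B(0,\rho)$ be a finite set containing $0$, let $\xi$ be a standard Gaussian vector, and let $\tau\in\mathbb R$. Then $T'=\{0\}\cup\{v\in T:\xi^\top v>-\tau\}$ satisfies*
$$\mathrm E\,w(T')^2\ge w(T)^2-\rho^2\psi(\tau/\rho),\qquad\psi(a)=8\sum_{j\ge0}(j+1)(j+3)e^{-(j+a)_+^2/4}.$$

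*Proof.* We may assume $\rho=1$ and $w:=w(T)>0$. Let $g$ be a standard Gaussian independent of $\xi$, and let $J=\lfloor w/2\rfloor$. For $0\le j\le J$, choose $\phi_j\in[0,\pi/6]$ with $\sin\phi_j=j/w$. For each $j$, the vectors
$$g_j=g\cos\phi_j+\xi\sin\phi_j,\qquad g_j'=\xi\cos\phi_j-g\sin\phi_j$$
are independent standard Gaussians. Let $v_j$ maximize $g_j^\top v$ over $T$, and put
$$b_j=\xi^\top v_j=\sin\phi_j\,\max_{v\in T}g_j^\top v+\cos\phi_j\,g_j'^\top v_j.$$
Integrating first over $g_j'$ and then applying (F3) gives $\mathrm Ee^{\lambda(b_j-j)}\le e^{\lambda^2/2}$. Hence
$$\mathrm E(b_j-j)^2\le1,\qquad\Pr(b_j\le-\tau)\le e^{-(j+\tau)_+^2/2}. \tag{14}$$

Let $Y=\max_{v\in T}g^\top v-\max_{v\in T'}g^\top v$. If $b_0>-\tau$, then $Y=0$. If $j\ge1$ is the first index with $b_j>-\tau$, then $v_j\in T'$ and $g_j^\top v_j\ge g_j^\top v_0$, so
$$Y\le g^\top(v_0-v_j)\le\tan\phi_j\,(b_j-b_0)\le\frac{2j}w|b_j-b_0|.$$
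In this case $b_{j-1}\le-\tau$. If there is no such index, then $b_J\le-\tau$, and $Y\le g^\top v_0$ because $0\in T'$.

The $L_2$ norms of $b_j-b_0$ and $g^\top v_0$ are at most $j+2$ and $w+1$. By the Cauchy–Schwarz inequality and (14),
$$w\,\mathrm EY\le\sum_{j=1}^J2j(j+2)e^{-(j-1+\tau)_+^2/4}+w(w+1)e^{-(J+\tau)_+^2/4}\le\frac{\psi(\tau)}2,$$
where we used $w(w+1)\le4(J+1)(J+3)$. Finally,
$$w^2-\mathrm E\,w(T')^2\le2w\,\mathrm E[w-w(T')]=2w\,\mathrm EY.\qquad\square$$

We now prove Lemma 2. The case $r=0$ is trivial and the case $m=0$ is Lemma 1. We may therefore assume $m\ge1$ and $0<r\le2$. Taking $c_1\le1/2$ gives $r^4\le2r^3\le w(S)^2$. By (4), there is a finite $T_0\subseteq\{v_z:z\in S\}$ that contains $0$ and has $w(T_0)\ge w(S)/4$.

Let $(t_i,\xi_i)$ be the variables in (3) for $u_i$. If $r\le1$, set $\rho=r$ and $\tau_i=t_i/2$. If $r>1$, set $\rho=1$ and $\tau_i=-t_i$. Define
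$$T_i=\{0\}\cup\{v\in T_{i-1}:\xi_i^\top v>-\tau_i\}.$$
In both cases $\tau_i\le\alpha_zt_i$ for all $z\in S$. So every point of $T_m$ equals $v_z$ for some $z\in V$, and $w(V)\ge w(T_m)$.

For $a\ge0$, we have $\psi(a)\le Ce^{-a^2/4}$ and $\psi(-a)\le C(1+a)^3$. It follows that $\rho^2\,\mathrm E\psi(\tau_i/\rho)\le Cr^3$ in both cases. Applying Lemma 4 conditionally at each step gives, for small $c_1$,
$$\mathrm E\,w(T_m)^2\ge w(T_0)^2-Cmr^3\ge w(T_0)^2/2.$$
Since $0\le w(T_m)\le w(T_0)$,
$$\mathrm E\min\{1,w(T_m)\}\ge\min\{1,w(T_0)\}\,\frac{\mathrm E\,w(T_m)^2}{w(T_0)^2}\ge\frac18\min\{1,w(S)\}.$$
Lemma 1 completes the proof.

### 4.6. Proof of Lemma 3

We may assume that $mr$ exceeds a large constant, since otherwise the claim is vacuous for small $c$. Let $\mathcal I=\{i\le m:r/2\le t_i\le r\}$ and $k=|\mathcal I|$. By Chernoff's bound, $k\ge cmr$ except with probability $e^{-cmr}$. Condition on such $t_1,\ldots,t_m$, and define
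$$G(z)=\sum_{i\in\mathcal I}(\alpha_zt_i+\xi_i^\top v_z)_- .$$

For $z\in P$, each summand has mean at least $\kappa r$, where $\kappa>0$ is absolute. If $\|v_z\|\ge r/8$, the mean is at least $r\,\mathrm E(1+\zeta/8)_-$ for a standard normal $\zeta$. If $\|v_z\|<r/8$, then $\alpha_z\ge0$ would imply $\|z-x\|\le\sqrt2\|v_z\|<r/4$. So $\alpha_z\le-1/2$, and the mean is at least $r/4$ by Jensen's inequality.

Let $\sigma_i$ be independent random signs. Symmetrization, the contraction principle and (4) give
$$\mathrm E\sup_{z\in P}[\mathrm EG(z)-G(z)]\le2\,\mathrm E\sup_{z\in P}\sum_{i\in\mathcal I}\sigma_i(\alpha_zt_i+\xi_i^\top v_z)\le2\sqrt k\,(r+w(P)).$$
This is at most $\kappa kr/4$ when $mr$ is large and $c_2$ is small. The supremum on the left is a $2r\sqrt k$-Lipschitz function of $(\xi_i)_{i\in\mathcal I}$. By (F3), it exceeds $\kappa kr/2$ with probability at most $e^{-ck}$. Outside this event, every $z\in P$ satisfies
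$$F(z)\ge G(z)^2/k\ge\kappa^2kr^2/4\ge c_3mr^3.$$

## 5. Conclusion and Future Work

We have characterized the cost of inferring Gaussian signs for every signal set, both without mistakes and at every penalty. For exactly sparse vectors, the polynomial dependence on $n$ in the test (1) can be removed even with certainty. For approximately sparse vectors, it can be removed only by accepting some risk.

The rules behind our upper bounds are not claimed to run in polynomial time. Finding efficient rules with the same cost, and the tight rates when each sign can be measured only once through noise, is left for future work.
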